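# On the Relative Accuracy of Graph-based Change-Point p-Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic tail of the permutation distribution of graph-based scan statistics. The results cover the weighted, difference, max-type and generalized edge-count statistics, for a single change-point and for a changed interval. The graph may be sparse, dense or weighted. It enters the conditions only through one number $\rho$, computed from its centered adjacency matrix and its centered degrees. For thresholds $b\to\infty$ with $b=o(\rho^{-1})$, the tail of the scan is equivalent to an explicit weighted sum of pointwise tails. For $b=o(\rho^{-1/2})$ we obtain closed forms. These show that the skewness-corrected $p$-value used in practice has vanishing relative error, as does the uncorrected one for $b=o(\rho^{-1/3})$. All three ranges are sharp. We also obtain a skewness correction for the generalized statistic.

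## 1. Introduction

Graph-based change-point tests compare the two parts of a data sequence by counting edges in a similarity graph, and then maximize over the ways of dividing the sequence. They were introduced by Chen and Zhang (2015) and extended by Chu and Chen (2019). Much of their appeal comes from analytic $p$-values, which remove the need for resampling. Similar formulas now calibrate kernel and rank scans (Song and Chen, 2022; Zhou and Chen, 2022).

The formulas are derived in three steps. The permutation process is replaced by a Gaussian limit, the tail of the Gaussian maximum is approximated at a high threshold, and a heuristic factor is inserted to account for skewness. Theory has concentrated on the first step. The original papers prove finite-dimensional convergence, and Zhu and Chen (2024) weaken the conditions at a fixed split. Chu and Chen (2023) prove tightness for the single change-point scan. Wu, Cai, Chen and Zhou (2026) obtain the functional limit under weaker, spectral conditions.

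Weak convergence controls the absolute error at a fixed threshold. The formulas are meant for small $p$-values, where the relative error matters, and a Gaussian limit cannot justify a skewness correction. Liu, Shao and Xu (2026) give relative error bounds for a single double-indexed permutation statistic, without such a correction. We know of no relative error theorem for the scan. For the changed-interval scan, we know only of finite-dimensional convergence.

In this paper we find the tail of the permutation scan directly. We determine how far into the tail the analytic $p$-values remain accurate, and we prove that the skewness correction extends this range. For example, take the weighted statistic on a $k$-MST or $k$-nearest neighbor graph with largest degree $d_{\max}=o(n)$. For any $k$ and any type of data, the corrected formula is accurate down to $p$-values $\exp\{-o((n/d_{\max})^{1/2})\}$.

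Section 2 recalls the statistics. Section 3 describes the existing approximations and states the results, which are proved in Section 4.

## 2. Review of the graph-based framework

Let $G$ be a graph on $n$ observations, with adjacency matrix $A$, degrees $|G_i|$ and $|G|$ edges. Symmetric edge weights are allowed, in which case counts are sums of weights. Under the permutation null, $G$ is fixed and its nodes are assigned to the positions $1,\dots,n$ uniformly at random.

For a set $J$ of $\ell$ positions, let $R_1(J)$ count the edges with both ends in $J$, and $R_2(J)$ those with both ends outside $J$. Standardizing
$$R_w=\frac{n-\ell-1}{n-2}R_1+\frac{\ell-1}{n-2}R_2,\qquad R_{\rm diff}=R_1-R_2$$
by their permutation means and variances gives $Z_w(J)$ and $Z_{\rm diff}(J)$. The max-type and generalized statistics are
$$M=\max(Z_w,|Z_{\rm diff}|),\qquad S=Z_w^2+Z_{\rm diff}^2 .$$
The single change-point scan ($d=1$) and the changed-interval scan ($d=2$) maximize over
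$$\mathcal J_1=\{(0,t]:n_0\le t\le n_1\},\qquad \mathcal J_2=\{(t_1,t_2]:1\le t_1<t_2\le n,\ n_0\le t_2-t_1\le n_1\}.$$
We fix $\epsilon>0$ and assume that $n_0$, $n_1-n_0$ and $n-n_1$ are at least $\epsilon n$.

Define a matrix with zero diagonal by
$$B^0_{ij}=A_{ij}-\frac{|G_i|+|G_j|}{n-2}+\frac{2|G|}{(n-1)(n-2)},\qquad i\ne j .$$
Put $W_G=\sum_{i<j}(B^0_{ij})^2$ and $V_G=\sum_i(|G_i|-2|G|/n)^2$. These are positive whenever $Z_w$ and $Z_{\rm diff}$, respectively, are defined. Let
$$B=\frac{B^0}{\sqrt{W_G}},\qquad a_i=\frac{|G_i|-2|G|/n}{\sqrt{V_G}},\qquad Q(x)=\tfrac12x^\top Bx,\qquad L(x)=a^\top x .$$
Then $B\mathbf 1=0$, $a^\top\mathbf 1=0$, $\|B\|_F^2=2$ and $|a|=1$. If $x_J\in\{0,1\}^n$ indicates the nodes placed in $J$, then
$$Z_w(J)=\frac{Q(x_J)}{\sigma_1(\ell)},\qquad Z_{\rm diff}(J)=\frac{L(x_J)}{\sigma_2(\ell)},\tag{2.1}$$
where
$$\sigma_1^2(\ell)=\frac{\ell(\ell-1)(n-\ell)(n-\ell-1)}{n(n-1)(n-2)(n-3)},\qquad \sigma_2^2(\ell)=\frac{\ell(n-\ell)}{n(n-1)} .$$
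Indeed, off the diagonal $A_{ij}$ is the sum of $B^0_{ij}$, a multiple of $a_i+a_j$, and a constant. The first term contributes equally to $R_1$ and $R_2$, and the second cancels in $R_w$. This representation also appears in Wu et al. (2026).

### 2.1. Notation

Write $Y=(Z_w,Z_{\rm diff})$ and $Y(\ell)=Y((0,\ell])$. The statistic being scanned is
$$T=\Psi(Y)\in\{Z_w,\ |Z_{\rm diff}|,\ M,\ \sqrt S\}.$$
In the first two cases the unused coordinate is deleted from all vectors and matrices, so that $Y\in\mathbb R^m$ with $m=1$. In the other two, $m=2$. With $\|\cdot\|$ the operator norm, set
$$\rho=\|B\|\ \text{ for } Z_w,\qquad \rho=\max_i|a_i|\ \text{ for } |Z_{\rm diff}|,$$
and let $\rho$ be the larger of the two for $M$ and $\sqrt S$. Always $\rho\ge n^{-1/2}$. Let
$$h_w(u)=\frac1{u(1-u)},\quad h_{\rm diff}(u)=\frac1{2u(1-u)},\quad \Lambda(u)={\rm diag}(h_w(u),h_{\rm diff}(u)),\quad \lambda(u,y)=\frac{y^\top\Lambda(u)y}{|y|^2}.$$

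Limits are taken as $n\to\infty$ along an arbitrary sequence of graphs and thresholds $b=b_n$, and $\sim$ means that the ratio tends to one. Constants $c,C$ may depend on $\epsilon$ and on other quantities declared fixed, but not on $n$ or $G$. The standard normal density and distribution function are $\phi$ and $\Phi$.

## 3. Tail probabilities of the scan statistics

### 3.1. The analytic approximations

Chu and Chen (2019) approximate $\mathbf P(\max_{\mathcal J_d}Z_w>b)$ by
$$b^{2d-1}\phi(b)\int_{n_0/n}^{n_1/n}(1-u)^{d-1}\,\mathcal K(u)\Big[h_w(u)\,\nu\big(b\sqrt{2h_w(u)/n}\big)\Big]^d\,du,\tag{3.1}$$
possibly with $h_w$ replaced by a finite-sample version having the same limit. Here
$$\nu(x)=2x^{-2}\exp\Big\{-2\sum_{j\ge1}j^{-1}\Phi(-x\sqrt j/2)\Big\},$$
and $\nu(0+)=1$ (Siegmund, 1985). The uncorrected formula has $\mathcal K=1$. The skewness-corrected formula uses the factor of Chen and Zhang (2015),
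$$\mathcal K(u)=\frac{\exp\{(b-\theta)^2/2+\hat\gamma\theta^3/6\}}{\sqrt{1+\hat\gamma\theta}},\qquad \theta=\frac{\sqrt{1+2\hat\gamma b}-1}{\hat\gamma},\qquad \hat\gamma=\mathbf EZ_w(\lfloor nu\rfloor)^3,$$
with $\theta=b$ when $\hat\gamma=0$. There are analogous formulas for the other statistics, except that Chu and Chen (2019) do not correct $S$ for skewness.

### 3.2. Main results

The first theorem reduces the scan to a single split. Define
$$q_\ell(b)=\mathbf E\big[\lambda(\ell/n,Y(\ell))^d\,;\,T(\ell)>b\big].$$
For $T=Z_w$ this is simply $h_w(\ell/n)^d\,\mathbf P(Z_w(\ell)>b)$.

**Theorem 3.1.** *Let $d\in\{1,2\}$ and let $T$ be any of the four statistics. If $b\to\infty$ and $b\rho\to0$, then*
$$\mathbf P\Big(\max_{J\in\mathcal J_d}T(J)>b\Big)\sim\Big(\frac{b^2}n\Big)^d\sum_{\ell=n_0}^{n_1}(n-\ell)^{d-1}q_\ell(b).\tag{3.2}$$

For the closed forms, let $\kappa=(1-2u)/\sqrt{u(1-u)}$ and define the cubic form
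$$\gamma(u,v)=v_1^3\Big({\rm tr}B^3+\frac{\kappa^2}2\sum_{i,j}B_{ij}^3\Big)+3v_1^2v_2\,\kappa\sum_{i,j}a_iB_{ij}^2+3v_1v_2^2\,a^\top Ba+v_2^3\,\kappa\sum_ia_i^3 .\tag{3.3}$$
Its coefficients are $O(\rho)$. Write $\gamma_w(u)$ and $\gamma_{\rm diff}(u)$ for the coefficients of $v_1^3$ and $v_2^3$, and let $e_\omega=(\cos\omega,\sin\omega)$.

**Theorem 3.2.** *If $b\to\infty$ and $b^2\rho\to0$, then*
$$\mathbf P\Big(\max_{J\in\mathcal J_d}T(J)>b\Big)\sim b^{2d}\int_{n_0/n}^{n_1/n}(1-u)^{d-1}\Theta(u)\,du,\tag{3.4}$$
*where, for $T=Z_w$, $|Z_{\rm diff}|$, $M$ and $\sqrt S$ respectively, $\Theta$ equals*
$$\Theta_w=\frac{\phi(b)}b\,h_w^d\,e^{b^3\gamma_w/6},\qquad \Theta_{\rm diff}=\frac{2\phi(b)}b\,h_{\rm diff}^d\cosh\frac{b^3\gamma_{\rm diff}}6,\qquad \Theta_M=\Theta_w+\Theta_{\rm diff},$$
$$\Theta_S(u)=\frac{e^{-b^2/2}}{2\pi}\int_0^{2\pi}\lambda(u,e_\omega)^d\,e^{b^3\gamma(u,e_\omega)/6}\,d\omega .$$
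*If $b^3\rho\to0$, the same holds with $\gamma$ replaced by zero.*

**Corollary 3.3.** *Let $T=Z_w$ and $b\to\infty$. Formula (3.1) has relative error tending to zero if $b^2\rho\to0$ and the skewness correction is used, or if $b^3\rho\to0$ and it is not.*

**Proposition 3.4.** *None of the conditions $b\rho\to0$, $b^2\rho\to0$ and $b^3\rho\to0$ in these results can be weakened to boundedness.*

**Proposition 3.5.** *If $G$ is an unweighted $k$-MST or undirected $k$-nearest neighbor graph with largest degree $d_{\max}\le n/4$, then $\|B\|\le C\sqrt{d_{\max}/n}$ for an absolute constant $C$.*

The condition $\rho\to0$ is the one under which Wu et al. (2026) prove weak convergence for a single graph, and we impose no other condition on the graph. Since the probabilities in (3.4) are $e^{-b^2/2+o(b^2)}$, Theorem 3.2 covers levels $\alpha\to0$ with $\log(1/\alpha)=o(1/\rho)$.

The function $\Theta_S$ supplies a skewness correction for $S$. For $d=2$ and $\gamma=0$ it gives the constant $1/(2\pi)$, whereas formula (4.14) in the arXiv version of Chu and Chen (2019) has $1/\pi$. That formula is therefore conservative by a factor tending to two when $b^3\rho\to0$.

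Our results do not cover the original edge-count statistic of Chen and Zhang (2015), or trimming with $\epsilon\to0$. The factor $\nu$ tends to one throughout our range, so they also say nothing about its finite-sample benefit.

The proof of Theorem 3.1 counts local maxima on a grid, in the tradition of Pickands (1969) and Siegmund (1988). Chan and Lai (2006) develop such arguments for asymptotically Gaussian fields. In most of our range, however, the pointwise tails are not equivalent to Gaussian tails. We obtain the regularity we need from a detailed balance identity between two nearby splits (Lemma 4.4). Theorem 3.2 then follows by integration by parts.

## 4. Proof of the main results

We assume throughout that $b\to\infty$ and $b\rho\to0$, so that $b^2/n\to0$. Unless stated otherwise, the sizes $\ell,\ell'$ lie in $[\epsilon n/2,(1-\epsilon/2)n]$, we write $u=\ell/n$, and estimates are uniform in these sizes. A quantity is *negligible* if it is $O(e^{-Kb^2})$ for every fixed $K$. An event is negligible if its probability is.

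### 4.1. Concentration

If $z$ is the indicator of a uniform random subset of given size, then every convex 1-Lipschitz function $f$ satisfies
$$\mathbf P(|f(z)-\mathbf Ef(z)|>t)\le Ce^{-ct^2}\tag{4.1}$$
(Adamczak, Chafaï and Wolff, 2016, Theorem 3.1). The same holds for vectors with independent, uniformly bounded coordinates (Talagrand, 1995). By conditioning, it holds for a sum or difference of two independent vectors that satisfy (4.1).

Write $V=O_*(F(t))$ if $\mathbf P(|V|>CF(t))\le Ce^{-t^2}$ for all $t\ge1$. The next lemma uses a device of Adamczak (2015).

**Lemma 4.1.** *Let $z$ satisfy (4.1), and let $f$ be convex and differentiable. Suppose $|\nabla f(z)|=O_*(F(t))$, where $F$ is a polynomial of degree at most two with nonnegative coefficients. Then $f(z)-\mathbf Ef(z)=O_*(tF(t))$. Moreover, if $\mathbf Ez=0$, ${\rm Cov}(z)\preceq sI$ and $H$ is symmetric, then*
$$|Hz|=O_*(\sqrt s\|H\|_F+t\|H\|),\qquad z^\top Hz-\mathbf Ez^\top Hz=O_*(t\sqrt s\|H\|_F+t^2\|H\|).\tag{4.2}$$

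*Proof.* We may take $t$ larger than a constant. Form the supremum of the tangent planes of $f$ at the points where $|\nabla f|\le CF(t)$. This function is convex and $CF(t)$-Lipschitz, and it equals $f$ at $z$ with probability at least $1-Ce^{-t^2}$. By (4.1), $f(z)$ lies in a deterministic interval of length $CtF(t)$ with probability at least $1-Ce^{-t^2}>1/2$. The interval contains every median of $f(z)$. Integrating over $t$ shows that the mean is within $CF(1)$ of a median, which proves the first claim.

The first bound in (4.2) follows from (4.1). For the second, write $H=H_+-H_-$ and use $|H_\pm z|\le|Hz|$. ∎

For a uniform subset $x$ of any given size, we obtain
$$|Q(x)|+|L(x)|=O_*(t+\rho t^2),\qquad |Bx|=O_*(1+\rho t).\tag{4.3}$$

Let $g_i=((Bx)_i,a_i)$ be the derivative of $(Q,L)$ in $x_i$. Put $\Sigma={\rm diag}(2u(1-u),1)$ and $\tau=\sqrt{\rho/b}$, so that $\rho/\tau\to0$ and $b\tau\to0$.

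**Lemma 4.2.** *There is a sequence $\delta_n\to0$ such that, outside a negligible event, a uniform subset $x$ of size $\ell$ satisfies*
$$\Big\|\sum_ix_ig_ig_i^\top-u\Sigma\Big\|+\Big\|\sum_i(1-x_i)g_ig_i^\top-(1-u)\Sigma\Big\|+\sum_i|g_i|^2\,1\{|g_i|>\tau\}\le\delta_n .$$

We call such an $x$ *regular*.

*Proof.* By a diagonal argument, it suffices to treat an arbitrary fixed $\delta>0$. Fix a unit vector $e$ and let $v_i=\langle e,g_i\rangle$. The vector $v$ is an affine, $\rho$-Lipschitz function of $x$.

Let $r_i^2=\sum_jB_{ij}^2$, so that $r_i\le\rho$ and $\sum r_i^2=2$. Given $x_i$, the variable $(Bx)_i$ has mean zero and variance $r_i^2(u(1-u)+O(1/n))$. Hence
$$\mathbf E|v|^2=e^\top\Sigma e+o(1),\qquad \mathbf E\sum_ix_iv_i^2=u\,e^\top\Sigma e+o(1).$$
By (4.1), the event $|v|>2$ is negligible and $\mathbf E[|v|^2;|v|>2]\to0$.

Also by (4.1), $\sum_i\mathbf Ev_i^4\le C\sum_i(r_i^4+a_i^4)\le C\rho^2$. The distance from $v$ to the cube $[-\tau/4,\tau/4]^n$ therefore has second moment $O(\rho^2/\tau^2)=o(1)$. This distance is convex and $\rho$-Lipschitz in $x$, and four times its square bounds $\sum v_i^21\{|v_i|>\tau/2\}$. So that sum has mean $o(1)$ and exceeds $\delta$ only on a negligible event. Taking $e$ to be the coordinate vectors handles the last term in the lemma.

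For $j\in\{0,1\}$ define
$$F_j(x)=\sup\Big\{\sum_i\big(2w_iv_i-(1+jx_i)w_i^2\big):|w|\le2,\ \max_i|w_i|\le\tau\Big\}.$$
As a supremum of affine functions of $x$, this is convex, with Lipschitz constant at most $4\rho+2\tau=o(1/b)$. It is thus within $\delta$ of its mean outside a negligible event. Choose $w_i=v_i1\{|v_i|\le\tau\}/(1+jx_i)$ if $|v|\le2$, and $w=0$ otherwise. This gives
$$0\le\sum_i\frac{v_i^2}{1+jx_i}-F_j(x)\le\sum_iv_i^21\{|v_i|>\tau\}+|v|^21\{|v|>2\}.$$
Since $1/(1+x_i)=1-x_i/2$, both $\sum v_i^2$ and $\sum x_iv_i^2$ are within $C\delta$ of their means outside a negligible event. Polarization in $e$ completes the proof. ∎

### 4.2. Moving the split

Suppose that a uniform sample is drawn from a pool of at least $cn$ nodes, with sampling fraction $\beta$. Let $\zeta$ be its centered indicator vector. Then
$${\rm Cov}(\zeta)\preceq2\beta I,\qquad \mathbf EQ(\zeta)^2\le C\beta^2.\tag{4.4}$$
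For the second bound, note that $\sum\zeta_i=0$, $s_2=\sum\zeta_i^2\le\beta n$ and $s_4=\sum\zeta_i^4\le s_2^2$. Summed over distinct indices, the products $\zeta_i^2\zeta_j^2$, $\zeta_i^2\zeta_j\zeta_k$ and $\zeta_i\zeta_j\zeta_k\zeta_l$ give $s_2^2-s_4$, $2s_4-s_2^2$ and $3s_2^2-6s_4$. By exchangeability their means are $O(\beta^2)$, $O(\beta^2/n)$ and $O(\beta^2/n^2)$. Now expand $Q(\zeta)^2$ and use $\sum_i(\sum_j|B_{ij}|)^2\le2n$ and $(\sum_{i,j}|B_{ij}|)^2\le2n^2$.

Let $J,J'$ be sets of positions of sizes $\ell,\ell'$, and put $r=|J\triangle J'|/n$. Condition on $x_J=x$. The nodes inside and outside $J$ then form two pools, which are ordered independently and uniformly. We have
$$x_{J'}=\alpha x+\beta\mathbf 1+\zeta,\qquad \alpha=1-\frac{|J\setminus J'|}{\ell}-\frac{|J'\setminus J|}{n-\ell},$$
where $\beta$ is a constant and $\zeta$ is a difference of independent centered samples from the two pools. Write $\sigma_j=\sigma_j(\ell)$ and $\sigma_j'=\sigma_j(\ell')$. By (2.1),
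$$Y(J')=DY(J)+{\rm diag}\Big(\frac\alpha{\sigma_1'},\frac1{\sigma_2'}\Big)\sum_i\zeta_ig_i+\Big(\frac{Q(\zeta)}{\sigma_1'},0\Big),\qquad D={\rm diag}\Big(\frac{\alpha^2\sigma_1}{\sigma_1'},\frac{\alpha\sigma_2}{\sigma_2'}\Big).\tag{4.5}$$

The entry $D_{22}$ is the correlation between the indicator vectors of $J$ and $J'$. It is a continuous function of the relevant proportions and equals $\pm1$ only when $r\in\{0,1\}$. Also $D_{11}=D_{22}^2(1+O(r/n))$. Taylor expansion and compactness give, for fixed $\delta>0$ and large $n$,
$$D=I-r\Lambda(u)+O(r^2+r/n),\qquad \|D\|\le1-cr\quad\text{if } r\le1-\delta.\tag{4.6}$$

The cross term between the two pools in $Q(\zeta)$ has second moment $O(r^2)$, by independence. So (4.4) and (4.2) give, conditionally on $x$,
$$\mathbf EQ(\zeta)^2\le Cr^2,\qquad Q(\zeta)=O_*(t\sqrt r+\rho t^2).\tag{4.7}$$

**Lemma 4.3.** *Let $I_1,\dots,I_p$ be a fixed number of disjoint sets of positions, each contained in $J$ or in its complement, with $b^2|I_j|/n\to s_j<\infty$. Suppose $|J|/n\to u$, and condition on regular values of $x_J$ with $Y(J)/b\to y$. Then, jointly over $F\subset\{1,\dots,p\}$,*
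$$b\Big[Y\Big(J\triangle\bigcup_{j\in F}I_j\Big)-Y(J)\Big]\Rightarrow\sum_{j\in F}U_j,$$
*where the $U_j$ are independent with laws $N(-s_j\Lambda(u)y,\,2s_j\Lambda(u))$.*

*Proof.* Let $\tilde g_i$ be $g_i$ minus the mean of its pool. Since $\sum x_ig_i=(2Q(x),L(x))=-\sum(1-x_i)g_i$, the pool means are $O(b/n)=o(1/b)$. The covariance limits of Lemma 4.2 therefore hold for the $\tilde g_i$, and $\sum|\tilde g_i|^21\{b|\tilde g_i|>\delta\}\to0$ for every $\delta>0$.

Let $V_j$ be the sum of $\tilde g_i$ over the nodes placed in $I_j$. Within one pool, a linear combination of the $bV_j$ is a combinatorial sum with doubly centered entries $d_{ti}=b\langle\theta_t-\bar\theta,\tilde g_i\rangle$. Here the $\theta_t$ are bounded and vanish outside $O(n/b^2)$ positions. Hence $n^{-1}\sum_{t,i}d_{ti}^21\{|d_{ti}|>\delta\}\to0$. This is the Lindeberg condition under which such a sum is asymptotically normal (Motoo, 1957). Computing covariances shows that the $bV_j$ converge to independent $N(0,s_j\Sigma)$ vectors.

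In (4.5) we have $\sum\zeta_ig_i=\sum_{j\in F}\pm V_j$, where the sign depends only on the pool. The drift is given by (4.6), and $bQ(\zeta)\to0$ in probability by (4.7). Finally, $\sigma_1'$ and $\sigma_2'^2$ both tend to $u(1-u)$. ∎

The lemma holds along every such sequence of conditioning values. By passing to subsequences, we may therefore use it uniformly over regular $x_J$ with $|Y(J)|\le Kb$.

### 4.3. The distribution at a single split

**Lemma 4.4.** *There are nonnegative functions $f_\ell$ on $\mathbb R^m$ with the following properties. Fix $K$. Uniformly over $|v|\le Kb$, $|z|\le K$, $|\ell-\ell'|\le Kn/b^2$, and boxes $R\subset[-K,K]^m$ with sides at least $1/K$:*

*(i) $\mathbf P(Y(\ell)\in v+R/b)\sim\int_{v+R/b}f_\ell$;*

*(ii) $f_{\ell'}(v+z/b)\sim e^{-\langle v,z\rangle/b}f_\ell(v)$;*

*(iii) $\log f_\ell(v)=-|v|^2/2+o(b^2)$.*

*Proof.* Define
$$\mu_\ell(v,R)=\mathbf P(Y(\ell)\in v+R/b)\Big/\int_Re^{-\langle v,z\rangle/b}\,dz .$$
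We first show that, for any two such boxes $R,R'$,
$$\mu_\ell(v,R)=(1+o(1))\,\mu_{\ell'}(v,R')+\text{a negligible term}.\tag{4.8}$$

Choose $J,J'$ of sizes $\ell,\ell'$ with $b^2|J\triangle J'|/n\to s=K+1$. Pass to a subsequence along which $v/b\to y$ and all the other parameters converge. Set $X=b(Y(J)-v)$ and $X'=b(Y(J')-v)$.

Let $p(z,\cdot)$ be the density of $N(z-s\Lambda y,2s\Lambda)$. Expanding the exponent shows that $\bar p(z,z')=e^{-\langle y,z\rangle}p(z,z')$ is symmetric in $z$ and $z'$. Consider the bounded random variable
$$1\{X\in R,\ X'\in R'\}\,e^{-\langle y,X+X'\rangle}\big/\bar p(X,X').$$
Condition on $x_J$ and apply Lemmas 4.2 and 4.3. Up to a negligible term, the mean of this variable is
$$\mathbf P(X\in R)\Big(\int_{R'}e^{-\langle y,z\rangle}dz+o(1)\Big).$$
Conditioning on $x_{J'}$ instead gives the same expression with $(X,R)$ and $(X',R')$ interchanged. This proves (4.8).

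Next we remove the additive term. Tile $\mathbb R^m$ by cubes of side $1/b$. By Chebyshev's inequality, some cube at bounded distance from the origin has probability at least $cb^{-m}$. By (4.8), within distance $O(b)$ of the origin, each cube has probability at least a constant times that of any adjacent cube, minus a negligible term. Every such cube can be reached in $O(b^2)$ steps, so by induction its probability is at least $e^{-Cb^2}$.

The box $v+[-1,1]^m/b$ contains one of the cubes. Thus (4.8) gives $\mu_\ell(v,R)\ge e^{-Cb^2}$ for all the boxes considered, and its negligible term can be dropped.

Set $f_\ell(v)=b^m\mu_\ell(v,[0,1)^m)$. Then (ii) and (i) follow from (4.8). Applying (ii) at each of the $O(b^2)$ steps of the path above, and summing the logarithms, gives (iii). ∎

Each of the four functions $\Psi$ is 1-Lipschitz and positively homogeneous, with $\Psi(y)\le|y|$. Let $\Omega=\{y:|y|=\Psi(y)=1\}$. Near each $y\in\Omega$ the function $\Psi$ is smooth, and $\nabla\Psi(y)=y$.

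**Lemma 4.5.** *Fix $K$. Uniformly over $|\eta|\le K$ and $|\ell-\ell'|\le Kn/b^2$,*
$$q_\ell(b)\sim\int_{\Psi(v)>b,\ |v|\le2b}\lambda(u,v)^df_\ell(v)\,dv=e^{-b^2/2+o(b^2)},\qquad q_{\ell'}(b+\eta/b)\sim e^{-\eta}q_\ell(b).$$
*Given $T(\ell)>b+\eta/b$, the distance from $Y(\ell)/b$ to $\Omega$ tends to zero in probability.*

*Proof.* Let $I_\ell(b')$ denote the integral with the condition $\Psi(v)>b'$, where $b'=b+O(1/b)$. By (iii) it equals $e^{-b^2/2+o(b^2)}$. Fix $\delta>0$. By (i), (iii) and (4.3), the region $|v|>(1+\delta)b$ contributes $o(I_\ell(b'))$ to both $I_\ell(b')$ and $q_\ell(b')$.

The substitution $v\mapsto(1+\eta/b^2)v$ and (ii) now give $I_{\ell'}(b+\eta/b)\sim e^{-\eta}I_\ell(b)$. Tiling by cubes of side $\delta/b$ and using (i), we get
$$(1-o(1))\,I_\ell(b'+2\delta/b)\le q_\ell(b')\le(1+o(1))\,I_\ell(b'-2\delta/b).$$
Letting $\delta\to0$ proves both equivalences. The last claim follows because, under the conditioning, $|Y|/b$ and $\Psi(Y)/b$ both tend to one. ∎

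### 4.4. Proof of Theorem 3.1

Let $\Pi$ be the right side of (3.2), so that $\Pi=e^{-b^2/2+o(b^2)}$. Fix $s\in(0,1)$ and let $k=\lfloor sn/b^2\rfloor$, which tends to infinity. A *grid interval* is one whose endpoints are multiples of $k$. Its *$N$-neighbors* are the other grid intervals obtained by moving each of its $d$ free endpoints by at most $Nk$.

By Lemma 4.5, $q_\ell(b)$ is asymptotically constant over $Kn/b^2$ consecutive lengths, for every fixed $K$. Hence the lengths within $O(n/b^2)$ of $n_0$ or $n_1$ contribute a vanishing fraction of $\Pi$, and
$$s^d\sum_{\ell\in k\mathbb Z\cap[n_0,n_1]}\Big(\frac{n-\ell}k\Big)^{d-1}q_\ell(b)\sim\Pi.\tag{4.9}$$
We write $o'(1)$ for a quantity that vanishes when $n\to\infty$, then $N\to\infty$, and then $s\to0$.

**Step 1: local maxima.** Let $J$ be a grid interval of length $\ell$ whose free endpoints are at distance at least $cn$ from $0$ and $n$. Let $b'=b+O(1/b)$. Given $T(J)>b'$, Lemmas 4.2 and 4.5 allow us to assume that $x_J$ is regular and that $Y(J)/b$ approaches some $y\in\Omega$. Put $z=s\lambda(u,y)$.

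By Lemma 4.3, the field $b[T(J')-T(J)]$ over the $N$-neighbors $J'$ converges to a sum of $d$ independent two-sided random walks. There is one walk for each free endpoint, and its steps away from the origin have law $N(-z,2z)$. The limiting field is negative exactly when all $2d$ one-sided walks stay negative for $N$ steps.

By Spitzer's formula, one such walk stays negative forever with probability $\exp\{-\sum_jj^{-1}\Phi(-\sqrt{zj/2})\}$. As $N\to\infty$, the probability for the field thus decreases to $[z\nu(\sqrt{2z})]^d$, uniformly on compact subsets of $z>0$ by Dini's theorem. Since $\nu(0+)=1$,
$$\mathbf P\big(T(J)>b',\ T(J)\ge T(J')\text{ for all $N$-neighbors }J'\big)=(1+o'(1))\,s^dq_\ell(b').\tag{4.10}$$
This holds uniformly in $J$, and also with strict inequalities.

**Step 2: the lower bound.** Fix $0<\delta<\epsilon/4$. Let $\mathcal G$ consist of the grid intervals in $\mathcal J_d$, restricted when $d=2$ to those inside $[\delta n,(1-\delta)n]$. Consider $J=(t_1,t_2]$ and $J'=(t_1',t_2']$ in $\mathcal G$. Then $r\le1-\delta$, and $r$ is comparable to $\max_i|t_i-t_i'|/n$.

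Condition on a regular $x_J$ with $T(J)>b$. Since $D_{11}\ge0$, we have $\Psi(DY(J))\le\|D\|\,T(J)$ for each of the four statistics. By (4.5) and (4.6), the inequality $T(J')\ge T(J)$ therefore forces
$$|Q(\zeta)|\ge cbr\qquad\text{or}\qquad\Big|\sum_i\zeta_ig_i\Big|\ge cbr .$$

Apply (4.7) with $t$ a small multiple of $b\sqrt r$. Since $b\rho\to0$, the first event has probability at most $Ce^{-cb^2r}$. Summed over all $J'\ne J$ that are not $N$-neighbors of $J$, this is at most $C\sum_{j>N}je^{-csj}$.

For the second event, let $W(t)$ be the sum of $\tilde g_i$ over the nodes in the first $t$ positions. Then
$$\sum_i\zeta_ig_i=[W(t_2')-W(t_2)]-[W(t_1')-W(t_1)].$$
In sampling without replacement from a centered pool, the partial sum divided by the number of remaining items is a martingale. Apply Doob's inequality to runs that use at most half a pool. Since $\sum|\tilde g_i|^2\le C$, this gives
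$$\mathbf E\max_{|t'-t|\le\theta n}|W(t')-W(t)|^2\le C\theta .$$
So the second event occurs for some $J'$ with $r\in[\theta,2\theta]$ with probability at most $C/(b^2\theta)$. Summing over dyadic $\theta\ge cNk/n$ gives $C/(Ns)$.

Both bounds vanish as $N\to\infty$, and $\mathbf P(T(J)>b)\le Cq_\ell(b)$. By (4.10), the event that $T(J)>b$ and $J$ is the unique maximizer over $\mathcal G$ has probability at least $(1-o'(1))s^dq_\ell(b)$. These events are disjoint. For $d=2$, the family $\mathcal G$ has $(n-\ell-2\delta n)/k+O(1)$ members of each grid length $\ell$. Using (4.9) and then letting $\delta\to0$, we obtain
$$\liminf\ \mathbf P\Big(\max_{\mathcal J_d}T>b\Big)\Big/\Pi\ge1 .$$

**Step 3: rounding to the grid.** For $d=1$, let $\mathcal F=\mathcal J_1$. For $d=2$, split $\mathcal J_2$ into $O(1)$ families $\mathcal F$, according to which window of length at most $\epsilon n/4$ contains $t_1$. A cyclic shift of positions preserves the permutation law. We may thus translate each family so that its window starts at $\lceil\epsilon n/4\rceil$. All free endpoints then lie in $[\epsilon n/5,(1-\epsilon/5)n]$, even after being moved by $O(k)$.

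Let $\mathcal F'$ be obtained from $\mathcal F$ by rounding right endpoints up to the grid. Fix $\eta\in(0,1)$. We claim that, for small $s$ and $b'=b+O(1/b)$,
$$(1-Cs/\eta^2)\,\mathbf P\Big(\max_{\mathcal F}T>b'\Big)\le\mathbf P\Big(\max_{\mathcal F'}T>b'-\eta/b\Big)+e^{-b^2},\tag{4.11}$$
with $C$ independent of $s$ and $\eta$.

Write $x_t=x_{(0,t]}$. Both $x_t/t$ and $Q(x_t)/(t(t-1))$ are reverse martingales. By (4.3) and Doob's $L^p$ inequality with $p=b^2$, with probability at least $1-e^{-b^2}$ we have
$$|Q(x_t)|+|L(x_t)|\le Cb,\qquad |Bx_t|\le C\tag{4.12}$$
for all $t\ge\epsilon n/5$. These bounds are trivial at $t=0$.

Reveal the nodes from left to right. Stop at the first $t_2$ for which some $J=(t_1,t_2]\in\mathcal F$ has $T(J)>b'$, and take the smallest such $t_1$. Suppose that (4.12) holds at $t_1$ and $t_2$, an event determined at the stopping time. The rounded interval $J'$ has indicator
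$$x_{J'}=x_J+\beta\bar x+\zeta,\qquad \bar x=\mathbf 1-x_{t_2},\qquad \beta\le Cs/b^2,$$
where $\zeta$ is a centered uniform sample from the unrevealed nodes. Since $x_J+\bar x=\mathbf 1-x_{t_1}$, we have $x_J^\top B\bar x=Q(x_{t_1})-Q(x_{t_2})-Q(x_J)$. Therefore
$$Q(x_{J'})=(1-\beta)Q(x_J)+O(\beta b)+\langle B(x_J+\beta\bar x),\zeta\rangle+Q(\zeta),$$
$$L(x_{J'})=L(x_J)+O(\beta b)+L(\zeta).$$

By (4.4) and (4.12), it follows that $Y(J')=\tilde DY(J)+V$. Here $\tilde D=I+O(s/b^2)$ is diagonal, and $V$ has conditional second moment at most $Cs/b^2$. For each of the four statistics, $\Psi(\tilde Dy)\ge\min_j\tilde D_{jj}\,\Psi(y)$ when $\Psi(y)>0$. Hence $T(J')\ge b'-Cs/b-|V|$, and Chebyshev's inequality proves (4.11).

For $d=2$, repeat the argument with time reversed to round the left endpoints down. Call the resulting family of grid intervals $\mathcal F''$. For $d=1$, set $\mathcal F''=\mathcal F'$.

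**Step 4: the upper bound.** Put $b'=b-2\eta/b$. Call $J\in\mathcal F''$ interior if all its $N$-neighbors belong to $\mathcal F''$. If the maximum over $\mathcal F''$ exceeds $b'$, then either the event in (4.10) occurs for an interior $J$, or $T(J)>b'$ for a non-interior $J$.

The non-interior intervals have length within $O(Nk)$ of $n_0$ or $n_1$, apart from $O(N)$ intervals of each length when $d=2$. Since $(n-\ell)/k\to\infty$, relation (4.9) and the remark before it show that they contribute $o(\Pi)$.

Over all the families there are at most $(1+o(1))((n-\ell)/k)^{d-1}$ interior intervals of each grid length $\ell$. Combining (4.9)–(4.11) with Lemma 4.5 gives
$$\mathbf P\Big(\max_{\mathcal J_d}T>b\Big)\le e^{2\eta}(1+o'(1))\,\Pi .$$
Letting $\eta\to0$ completes the proof. ∎

### 4.5. Proof of Theorem 3.2

Now assume $b^2\rho\to0$. We use $\rho$ only as an upper bound, so we may enlarge it to be at least $b^{-3}$. Let $n_0\le\ell\le n_1$ and put
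$$\varphi(v)=(2\pi)^{-m/2}\exp\{-|v|^2/2+\gamma(u,v)/6\}.$$
We will show that
$$f_\ell(v)\sim\varphi(v)\qquad\text{uniformly for }|v|\le2b.\tag{4.13}$$

**Step 1: independent labels.** Let the $x_i$ be independent Bernoulli$(u)$ variables. Put $\xi_i=(x_i-u)/\sqrt{u(1-u)}$ and $X=(Q(\xi),L(\xi))$. Then $\xi_i^2=1+\kappa\xi_i$. Expanding the cube shows that $\mathbf E\langle v,X\rangle^3=\gamma(u,v)$. Write $\gamma_{jkl}=\mathbf EX_jX_kX_l$.

Let $\ell^*=\sum x_i$ and $\Delta=b^2(|\ell^*-\ell|+1)/n$. Given $\ell^*$, the vector $X$ has the law of $D^*Y(\ell^*)$, where $D^*=I+O(\Delta/b^2)$ is diagonal. Since $b^4/n\le b^4\rho^2\to0$, Hoeffding's inequality shows that $\Delta\to0$ in probability, that $\mathbf Ee^{C\Delta}$ is bounded for every $C$, and that the event $\Delta>b$ is negligible.

When $\Delta\le b$, Lemma 4.4(i) and $O(1+\Delta)$ applications of Lemma 4.4(ii) give
$$\frac{\mathbf P(X\in v+R/b\mid\ell^*)}{\mathbf P(Y(\ell)\in v+R/b)}\le Ce^{C\Delta}.$$
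The ratio tends to one when $\Delta\to0$. By uniform integrability, Lemma 4.4(i) also holds with $X$ in place of $Y(\ell)$.

**Step 2: integration by parts.** Now let $g_i=((B\xi)_i,a_i)$, with coordinates $g_{ij}$. This is the derivative of $X$ in $\xi_i$, and it does not depend on $\xi_i$. Suppose $V=\sum_i\xi_iw_i$, where $w_i$ does not depend on $\xi_i$. For smooth $H$, Taylor expansion in each $\xi_i$ gives the cumulant expansions (compare Barbour, 1986)
$$\mathbf E[VH]=\sum_{i,k}\mathbf E[w_ig_{ik}\partial_kH]+O\Big(\mathbf E\sum_i|w_i||g_i|^2H_2^*\Big),\tag{4.14}$$
$$\mathbf E[VH]=\sum_{i,k}\mathbf E[w_ig_{ik}\partial_kH]+\frac\kappa2\sum_{i,k,l}\mathbf E[w_ig_{ik}g_{il}\partial_{kl}H]+O\Big(\mathbf E\sum_i|w_i||g_i|^3H_3^*\Big).\tag{4.15}$$
Here $H$ and its derivatives are evaluated at $X$, and $H_j^*$ is the supremum of $|\nabla^jH|$ within distance $C\max_i|g_i|$ of $X$.

The variable $V=X_j$ has $w_i=c_jg_{ij}$, with $c_1=1/2$ and $c_2=1$. Put $\Gamma_{jk}=c_j\sum_ig_{ij}g_{ik}$. Then
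$$\Gamma_{11}-1=\frac12\sum_{i\ne i'}(B^2)_{ii'}\xi_i\xi_{i'}+\frac\kappa2\sum_ir_i^2\xi_i,\qquad \Gamma_{21}=2\Gamma_{12}=\xi^\top Ba,\qquad \Gamma_{22}=1 .$$
Thus $\Gamma_{jk}-\delta_{jk}=\sum_i\xi_i\tilde w_i$ with $\tilde w=\tilde B\xi+\tilde a$. Here $\tilde B$ has zero diagonal, $\|\tilde B\|\le C\rho^2$, and $\|\tilde B\|_F+|\tilde a|\le C\rho$.

Let $\|g\|_p^p=\sum_i|g_i|^p$. By (4.1), $\|g\|_2=O_*(1+\rho t)$ and $\|g\|_4=O_*(\rho^{1/2}+\rho t)$. Take $t=3b$. The following bounds then hold outside an event of probability $Ce^{-9b^2}$:

(a) $\|g\|_2\le C$ and $\|g\|_4^2\le C\rho$, so that $\max_i|g_i|=o(1/b)$.

(b) $|\tilde w|\le C\rho$ and $|\Gamma_{jk}-\delta_{jk}|\le Cb\rho$.

(c) Each of $\sum_i\tilde w_ig_{il}$ and $\sum_ig_{ij}g_{ik}g_{il}$ is within $Cb\rho^2$ of its mean.

Bound (b) follows from (4.1) and (4.2). So does the first part of (c), because $\|\tilde BB\|_F+|B\tilde a|+|\tilde Ba|\le C\rho^2$ and $\|\tilde BB\|\le C\rho^3$. By polarization, the cubic sum in (c) is a fixed linear combination of functions $\sum_i\langle e,g_i\rangle_+^3$. These are convex in $\xi$, with gradient at most $C\rho\|g\|_4^2=O_*(\rho^2+\rho^3t^2)$. Lemma 4.1 then gives the second part of (c).

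Let $|v|\le2b$ and $P_v=b^{-m}f_\ell(v)$. Call $H$ a *test function* if it is supported within $1/b$ of $v$ and $|\nabla^jH|\le C_jb^j$ for each $j\ge0$. Under (a), all terms in (4.14) and (4.15) vanish unless $|X-v|\le2/b$. By Step 1, this has probability $O(P_v)$.

All the coefficients in these expansions have bounded second moments. The exceptional event therefore contributes $O(b^3e^{-9b^2/2})$. This is absorbed in the errors below, because $P_v\ge e^{-2b^2-o(b^2)}$ and $\rho\ge b^{-3}$.

Since $\|g\|_3^3\le\|g\|_2\|g\|_4^2\le C\rho$, expansion (4.14) gives
$$\mathbf E[X_jH]=\mathbf E\,\partial_jH+O(b^2\rho P_v).\tag{4.16}$$
For a finer estimate, apply (4.15) to $V=X_j$. Then apply (4.14) to $V=\Gamma_{jk}-\delta_{jk}$ and the function $\partial_kH$. The remainders are $O(b^3\rho^2P_v)$, since $\|g\|_4^4$ and $|\tilde w|\,\|g\|_4^2$ are $O(\rho^2)$. By (c), replacing the coefficients of $\partial_{kl}H$ by their means costs an error of the same order. We obtain
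$$\mathbf E[X_jH]=\mathbf E\,\partial_jH+\sum_{k,l}c_{jkl}\,\mathbf E\,\partial_{kl}H+O(b^3\rho^2P_v),\tag{4.17}$$
where the constants $c_{jkl}$ do not depend on $H$ and may be taken symmetric in $k,l$. For the quadratic $H(x)=x_kx_l$, the same steps involve no error at all. Hence $c_{jkl}=\gamma_{jkl}/2$.

**Step 3: the density.** Let $\chi\ge0$ be smooth and supported in the unit ball, with integral one. Define
$$F(v)=b^m\,\mathbf E\big[\chi(b(X-v))/\varphi(X)\big].$$
On $|v|\le3b$ we have $|\nabla_v\gamma|\le Cb^2\rho\to0$. So $\varphi(v+z/b)\sim e^{-\langle v,z\rangle/b}\varphi(v)$ for bounded $z$. Lemma 4.4 and Step 1 then give $F(v)\sim f_\ell(v)/\varphi(v)$.

The function $H(x)=\chi(b(x-v))\varphi(v)/\varphi(x)$ is a test function, and
$$\partial_jF(v)=-\frac{b^m}{\varphi(v)}\,\mathbf E\Big[\partial_jH-X_jH+\frac12\sum_{k,l}\gamma_{jkl}X_kX_lH\Big].$$
Applying (4.16) to the test functions $x_lH/b$ and $\partial_kH/b$ gives
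$$\mathbf E[X_kX_lH]=\mathbf E\,\partial_{kl}H+O((1+b^3\rho)P_v).$$
By (4.17), the main terms in $\partial_jF$ cancel. Since $\gamma_{jkl}=O(\rho)$, we are left with
$$|\nabla F(v)|\le C(\rho+b^3\rho^2)F(v).$$
As $b\rho+b^4\rho^2\to0$, it follows that $F(v)\sim F(0)$ uniformly for $|v|\le2b$.

For fixed $K$, Lemma 4.4(i) now gives
$$\mathbf P(Y(\ell)\in[-K,K]^m)\sim F(0)(2\Phi(K)-1)^m .$$
The left side lies between $1-m/K^2$ and $1$. Letting $K\to\infty$ shows that $F(0)\to1$, which proves (4.13).

**Step 4: integration.** By Lemma 4.5 and (4.13), $q_\ell(b)$ is equivalent to the integral of $\lambda^d\varphi$ over $\{\Psi>b,\ |v|\le2b\}$. On this set $\nabla_v\gamma=o(1)$, which justifies dominated convergence in the following substitutions.

For $m=1$, put $v=\pm(b+z/b)$. This gives $\Theta_w(u)$ and $\Theta_{\rm diff}(u)$. For $M$, the set $\Omega$ consists of $(1,0)$ and $(0,\pm1)$. Near each of the three points of $b\Omega$, make the same substitution in the large coordinate. The other coordinate integrates to $1+o(1)$, which gives $\Theta_M(u)$. For $\sqrt S$, put $v=(b+z/b)e_\omega$, which gives $\Theta_S(u)$.

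Thus $q_\ell(b)\sim\Theta(\ell/n)$ uniformly. Over an interval of length $1/n$, $\log\Theta$ changes by $O((1+b^3\rho)/n)=o(1)$. So (3.2) yields (3.4). If $b^3\rho\to0$, then $b^3\gamma\to0$ uniformly on unit vectors, which proves the last assertion. ∎

### 4.6. Proofs of the remaining statements

*Proof of Corollary 3.3.* Under independent Bernoulli$(u)$ labels, $\mathbf EQ(x)^3=u^3(1-u)^3\gamma_w(u)$. This is a polynomial in $u$ of degree at most six, with coefficients $O(\rho)$. Write $Q^3$ as a multilinear polynomial in $x$. Its permutation mean is then obtained by replacing each $u^j$ with $\binom\ell j/\binom nj=u^j+O(1/n)$. Hence $\hat\gamma=\gamma_w(u)+O(\rho/n)$.

When $b\rho\to0$, Taylor expansion gives
$$\log\mathcal K(u)=\frac{\hat\gamma b^3}6-\frac{\hat\gamma^2b^4}8+O(b\rho+b^5\rho^3).\tag{4.18}$$
The factor $\nu$ in (3.1) tends to one because $b/\sqrt n\to0$. Both claims now follow from Theorem 3.2. ∎

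*Proof of Proposition 3.4.* Take $T=Z_w$, and let $G$ consist of $k+1$ disjoint cliques of size $N$. First fix $k$ and let $N\to\infty$. Then $B$ has $k$ eigenvalues tending to $\sqrt{2/k}$, and the others are $O(1/N)$. So $\rho\to\sqrt{2/k}$ and $\gamma_w\to2\sqrt{2/k}$. By the central limit theorem for the hypergeometric clique counts, $Z_w(\ell)$ converges to $(\chi_k^2-k)/\sqrt{2k}$, uniformly in $\ell$.

Now let $k\to\infty$ and $b\to\infty$ with $b=O(k^{1/4})$, and let $N$ grow sufficiently fast. Then $\gamma_w=2\rho+o(b^{-3})$, and Stirling's formula gives
$$\mathbf P(Z_w(\ell)>b)\sim\mathbf P\big(\chi^2_k>k+b\sqrt{2k}\big)\sim\frac{\phi(b)}b\exp\Big\{\frac{b^3\rho}3-\frac{b^4\rho^2}4\Big\}.$$
Theorem 3.1 applies, since $b\rho\to0$.

If $b^3\rho\to c>0$, the ratio of the true tail to the uncorrected formula tends to $e^{c/3}$. If $b^2\rho\to c>0$, its ratio to (3.4) tends to $e^{-c^2/4}$. In that case, by (4.18), its ratio to the corrected formula (3.1) tends to $e^{c^2/4}$.

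For Theorem 3.1, take $d=1$ and let $G$ be a perfect matching, so that $\rho\sim\sqrt{2/n}$. For even $\ell$, the largest value of $Z_w(\ell)$ is $(1+o(1))\sqrt{n/2}$. So at $b=0.6\sqrt n$ the tail probability is positive. Since $h_w\ge4$, the right side of (3.2) is at least $1.44\sum_\ell\mathbf P(Z_w(\ell)>b)$. By the union bound, (3.2) fails. ∎

*Proof of Proposition 3.5.* In both cases $|G|\ge kn/2$, and the edges can be oriented with out-degree at most $k$. The oriented adjacency matrix has row sums at most $k$ and column sums at most $d_{\max}$. Hence $\|A\|\le2\sqrt{kd_{\max}}$.

Let $c_i=|G_i|/(n-2)-|G|/((n-1)(n-2))$, so that $|c_i|\le d_{\max}/(n-2)$. With $P$ the projection onto $\mathbf 1^\perp$, we have $B^0=P(A+2\,{\rm diag}(c_i))P$. Thus $\|B^0\|\le C\sqrt{kd_{\max}}$. Finally,
$$W_G=|G|-\frac{\sum_i|G_i|^2}{n-2}+\frac{2|G|^2}{(n-1)(n-2)}\ge|G|\Big(1-\frac{2d_{\max}}{n-2}\Big)\ge ckn$$
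for $n\ge5$. Smaller $n$ are covered by $\|B\|\le\sqrt2$. ∎
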